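# WHICH PRODUCTS OF CONSTRAINTS DOES THE MOMENT HIERARCHY NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moment relaxations for minimizing a polynomial on a compact set $K=\{g_1\ge 0,\dots,g_r\ge 0\}\subset\mathbb R^n$, when no bound on $K$ is added to the constraints. They converge if all $2^r$ products of the $g_i$ are used, and may fail if only the $g_i$ are used. For every $n$ and $r$, we determine the families of products that guarantee convergence for all such problems (constraints equal to zero being allowed). The criterion is a game of parity questions. When $n$ is unrestricted, the least number of products is $(\gamma+o(1))2^r$, with $1/3<\gamma<1/2$. When $n$ is fixed, products of at most $4(n+1)/5$ constraints suffice for every $r$, whereas products of at most $n/2$ do not. In the plane, the least number of products is found exactly.

**Key words.** global optimization, positive polynomials, semidefinite programming, weak isotropy, parity decision trees

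**AMS subject classifications.** 90C22, 90C23, 14P10, 11E10

## 1. Introduction.

Let $p,g_1,\dots,g_r$ be real polynomials in $n$ variables, and consider the problem

$$p_K^*:=\min_{x\in K}p(x),\qquad K:=\{x\in\mathbb R^n\mid g_i(x)\ge 0,\ i=1,\dots,r\},\tag{1.1}$$

where $K$ is compact and nonempty. Lasserre [7] approximates (1.1) by a sequence of linear matrix inequality (LMI) problems with one localizing matrix for each $g_i$. Their values converge to $p_K^*$ under the hypothesis of Putinar's theorem [12], which is stronger than compactness. If a ball containing $K$ is known, one secures this hypothesis by adding the ball to the constraints. Otherwise, as noted after Theorem 4.2 of [7], one may invoke Schmüdgen's theorem [14] and use a localizing matrix for every product $g_J=\prod_{i\in J}g_i$, at the price of $2^r$ LMI constraints. It is natural to ask *which* of these products are needed, and whether the exponential price must be paid.

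The closest earlier work is that of Jacobi and Prestel [6] (see also [9, 11]). They gave a valuation-theoretic test of Putinar's hypothesis, and an example with three constraints in the plane where it fails. They also proved that $2^{r-1}+1$ suitable products always suffice. In particular, no mixed product is needed when $r\le 2$, and the same is known when $n=1$. Canto Cabral [3] turned the test into a decision procedure for given constraints in the plane. Schmüdgen and Schötz [15] economize in another direction, on the squares that multiply the constraints. We know of no earlier exponential lower bound on the number of products, and of no improvement of $2^{r-1}+1$ valid in every dimension.

In this paper we find all the families $\mathcal J$ of index sets that work for every problem (1.1) in $n$ variables. The answer is combinatorial. Suppose that a member $J$ of $\mathcal J$ is hidden, and that we may ask for the parity of $|J\cap T|$ for sets $T$ of our choice. Then $\mathcal J$ fails precisely when, possibly after restricting to the subsets of some $I\subset\{1,\dots,r\}$, at most $n-1$ adaptive questions always allow us to predict a further, linearly independent parity. In that case there is a description of the unit ball for which every relaxation of $\min(-x_1^2)$ has value $-\infty$.

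It follows that, in arbitrary dimension, more than one third of the $2^r$ products are needed. The bound of Jacobi and Prestel is optimal for $r\le5$, but for large $r$ it can be lowered by a constant factor. Replacing the products by any other fixed polynomial matrix inequality in $g_1,\dots,g_r$ does not remove the exponential growth. In fixed dimension, on the other hand, the growth is polynomial in $r$. All these statements concern convergence in the worst case, not its speed.

Section 2 contains the definitions and the results that we quote. The criterion is proved in section 3. Its consequences in arbitrary and in fixed dimension are drawn in sections 4 and 5.

## 2. Notation and preliminary results.

We identify subsets of $[r]:=\{1,\dots,r\}$ with vectors of $\mathbb F_2^r$. The subsets of $I\subset[r]$ form a subspace $2^I$. A *family* is a set $\mathcal J\subset 2^{[r]}$ containing $\emptyset$, and $g_\emptyset=1$. With the moment and localizing matrices of [7], and for $N$ large enough, let

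$$\mathbb Q_{\mathcal J}^N\ \left\{\begin{array}{l}\inf_y\ \sum_\alpha p_\alpha y_\alpha,\qquad y_0=1,\\[3pt] M_{N-\lceil \deg g_J/2\rceil}(g_Jy)\succeq0,\qquad J\in\mathcal J.\end{array}\right.\tag{2.1}$$

Its dual maximizes $\lambda$ subject to

$$p-\lambda=\sum_{J\in\mathcal J}\sigma_Jg_J,\tag{2.2}$$

where the $\sigma_J$ are sums of squares and $\deg\sigma_Jg_J\le 2N$.

**DEFINITION 2.1.** *A family $\mathcal J$ is $n$-sufficient if $\inf\mathbb Q^N_{\mathcal J}\uparrow p_K^*$ for every problem (1.1) in $n$ variables with $K$ compact and nonempty.*

Some of the $g_i$ may be zero, the corresponding LMI constraints being then void. Thus the family must also handle every sublist of the constraints. This convention does not affect section 4, but it is used for the lower bounds on $|\mathcal J|$ in section 5.

**Parity questions.** Let $L$ be a finite affine space over $\mathbb F_2$. A *half* of $L$ is an affine hyperplane, and a *cut* is a partition of $L$ into two halves.

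**DEFINITION 2.2.** *Let $m\ge1$. A set $S$ is $m$-predictable on $L$ if*

(a) *some half of $L$ misses $S$, or*

(b) *$m\ge2$ and $S$ is $(m-1)$-predictable on both halves of some cut of $L$.*

*If this holds for no $m$, then $S$ is unpredictable on $L$.*

A cut is a question, and (a) is a prediction. Predictability persists when $m$ increases or $S$ decreases, and a predictable set is $(\dim L)$-predictable. Nothing is predictable on a point. Two further facts follow directly from the definition.

- **(P1)** If $S$ is $m$-predictable on every coset of a subspace of codimension $c$ in a space $W$, then $S$ is $(m+c)$-predictable on $W$.
- **(P2)** $S$ is unpredictable on $L$ if and only if it meets every half, and every cut has a half on which it is unpredictable.

**PROPOSITION 2.3.** (a) *If $|S\cap L|>|L|/2$, then $S$ is unpredictable on $L$.*

(b) *Let $\pi:L\to L'$ be an affine surjection, and let $S\subset L'$ be nonempty and unpredictable on $L'$. Then $\pi^{-1}(S)$ is unpredictable on $L$.*

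*Proof.* We use (P2) and induction on $\dim L$.

(a) The set $S$ meets every half, and has density above $1/2$ in one half of every cut.

(b) A half of $L$ is mapped onto $L'$ or onto a half of $L'$, so it meets $\pi^{-1}(S)$. In a cut of $L$, either both halves are mapped onto $L'$, or they are the preimages of the halves of a cut of $L'$. In both cases the induction hypothesis applies to one of them. ∎

**Valuations.** For the standard facts on ordered and valued fields used below, see [1, 5, 11]. A finite list $(a_s)$ of nonzero elements of a real field $F$ is *strongly anisotropic* if $\sum\sigma_sa_s=0$, with the $\sigma_s$ sums of squares in $F$, forces all $\sigma_s=0$.

By a *real valuation* we mean a nontrivial valuation $v:F^*\to\Gamma$ (onto) whose residue field $\bar F$ is real. Group the $a_s$ by the class of $v(a_s)$ in $\Gamma/2\Gamma$. In each group, multiply by a common factor and by squares to obtain units, and take residues. We call $(a_s)$ *$v$-anisotropic* if all the resulting *residue lists* are strongly anisotropic in $\bar F$. This property is unchanged when the $a_s$ are repeated, or multiplied by squares or by units of residue $1$. It implies that, for all sums of squares $\sigma_s$ in $F$,

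$$v\Big(\sum_s\sigma_sa_s\Big)=\min_s v(\sigma_sa_s).\tag{2.3}$$

Indeed, a nonzero sum of squares is a square times a unit whose residue is a sum of squares. So the terms of least value come from a single group, and cannot cancel. In particular, a $v$-anisotropic list is strongly anisotropic.

We quote two theorems. Both are usually stated with henselizations or completions, and Hensel's lemma puts them in the following form. The first is the local–global principle of Bröcker [2] and Prestel [10] (see [5, section 6.3]) for a field without Archimedean orderings.

**THEOREM 2.4.** *Let $F\ne\mathbb R$ be a real field containing $\mathbb R$. Every nonempty strongly anisotropic list in $F$ is $v$-anisotropic for some real valuation $v$.*

The second is the test of Jacobi and Prestel [6] (see [11, section 6.2]), combined with Putinar's theorem.

**THEOREM 2.5.** *Let $h_1,\dots,h_s\in\mathbb R[x]$ define a compact set $\{h_1\ge0,\dots,h_s\ge0\}$. Suppose that some polynomial, strictly positive on this set, is not of the form $\sigma_0+\sum\sigma_ih_i$ with the $\sigma_i$ sums of squares. Then there are a prime ideal $\mathfrak p$ and a real valuation $v$ of $F=\operatorname{Frac}(\mathbb R[x]/\mathfrak p)$ such that $v(x_j)<0$ for some $j$, and the list formed by $1$ and the nonzero images of the $h_i$ is $v$-anisotropic.*

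## 3. The criterion.

Let $W$ be a finite vector space over $\mathbb F_2$, let $S\subset W$, and let $a:W\to F^*/F^{*2}$ be a homomorphism. The case to keep in mind is $a(J)=g_J$. We first show that a valuation yields a strategy of questions.

**PROPOSITION 3.1.** *Let $F\supset\mathbb R$ have transcendence degree at most $m$, and let $v$ be a real valuation of $F$. Assume that no ordering compatible with $v$ makes all of $a(W)$ positive, and that $(a(s))_{s\in S}$ is $v$-anisotropic. Then $S$ is $m$-predictable on $W$.*

*Proof.* We use induction on $m$. As $\bar F$ is real, $v$ is trivial on $\mathbb R$. Let $t$ be the transcendence degree of $\bar F$ over $\mathbb R$. Let $U$ be the kernel of the map $W\to\Gamma/2\Gamma$ induced by $a$, and let $c$ be its codimension. Put $\rho:=\dim_{\mathbb Q}(\Gamma\otimes\mathbb Q)$. Then $\rho\ge1$ and $c\le\dim_{\mathbb F_2}\Gamma/2\Gamma\le\rho$, while Abhyankar's inequality gives $t+\rho\le m$. Hence

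$$t<m\qquad\text{and}\qquad t+c\le m.\tag{3.1}$$

Taking residues gives a homomorphism $\bar a:U\to\bar F^*/\bar F^{*2}$. No ordering of $\bar F$ makes all of $\bar a(U)$ positive. Otherwise, by the Baer–Krull theorem, it would lift to a compatible ordering of $F$ for which $a$ is also positive on a basis of a complement of $U$, hence on $W$. In particular $U\neq0$. The residue lists correspond to the cosets $w+U$, and are

$$(\bar a(u))_{u\in(S+w)\cap U}.\tag{3.2}$$

*Case $t\ge1$.* By Theorem 2.4 and the induction hypothesis, applied to (3.2) in $\bar F$, the set $S$ is $t$-predictable on each coset that it meets. The same is trivially true of the other cosets. The result follows from (P1) and (3.1).

*Case $t=0$.* Now $\bar F=\mathbb R$, and the sign of $\bar a$ is a nontrivial character of $U$, with kernel $U'$. The entries of (3.2) have equal signs, so every coset of $U$ contains a coset of $U'$ that misses $S$. If $c=0$, then $S$ is $1$-predictable. If $c\ge1$, choose a subspace $U''$ containing $U$ with index $2$. Each coset of $U''$ consists of four cosets of $U'$. Two of them miss $S$, and their union is a half. As $U''$ has codimension $c-1$, (P1) shows that $S$ is $c$-predictable, and $c\le m$. ∎

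Conversely, every strategy can be realized with exactly $m$ variables. The two steps of the construction are polynomial versions of the direct sum and the group extension of spaces of orderings; see Marshall [8] and Craven [4]. Write $F_m:=\mathbb R(t_1,\dots,t_m)$, and let $v_m$ be the $t_m$-adic valuation, whose residue field is $F_{m-1}$.

**PROPOSITION 3.2.** *If $S$ is $m$-predictable on $W$, then there is a homomorphism $a:W\to F_m^*/F_m^{*2}$ such that no ordering of $F_m$ makes all of $a(W)$ positive, and $(a(s))_{s\in S}$ is $v_m$-anisotropic.*

*Proof.* By the Artin–Lang theorem, the first property means that polynomials representing $a$ on a basis of $W$ are nowhere simultaneously positive in $\mathbb R^m$.

If a half of $W$ misses $S$, then a nonzero linear form $\chi$ is constant on $S$, and we take $a(w)=(-1)^{\chi(w)}$.

Otherwise $m\ge2$, and there is a cut $W=U\cup(w_1+U)$ such that $S_0:=S\cap U$ and $S_1:=(S+w_1)\cap U$ are $(m-1)$-predictable on $U$. By induction we obtain corresponding homomorphisms $a_0,a_1$ from $U$ to $F_{m-1}^*/F_{m-1}^{*2}$. We glue them into one.

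Write $t=t_{m-1}$ and fix a basis $(u_j)$ of $U$. Let $G_j$ be a polynomial representing $a_0(u_j)$. Let $H_j$ be obtained from a polynomial representing $a_1(u_j)$ by substituting $t-1$ for $t$. With $\Phi:=1+\sum_j(G_j^2+H_j^2)$ and a positive integer $e$, put

$$A_j:=(1-t)^{2e}G_j+t^{2e}H_j-\big(2t(1-t)\big)^{2e}\Phi .$$

Since $\Phi\ge|G_j|,|H_j|$, we have $A_j\le(1-t)^{2e}G_j$ when $t\le1/2$, and $A_j\le t^{2e}H_j$ when $t\ge1/2$. So the $A_j$ are nowhere simultaneously positive.

For $e$ large, $A_j$ has the same order and leading coefficient as $G_j$ along $t=0$, and as $H_j$ along $t=1$. Define $a'$ on $U$ by $a'(u_j)=A_j$. By (2.3), applied along $t=0$ and along $t=1$, respectively, both $(a'(s))_{s\in S_0}$ and $(a'(s))_{s\in S_1}$ are strongly anisotropic in $F_{m-1}$.

Finally, extend $a'$ to $W$ by $a(w_1)=t_m$. No ordering of $F_m$ makes all of $a(U)$ positive, and the residue lists for $v_m$ are the two lists just considered. ∎

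We can now prove the main result.

**THEOREM 3.3.** *Let $n,r\ge1$. For a family $\mathcal J\subset2^{[r]}$, the following are equivalent.*

(i) *$\mathcal J$ is $n$-sufficient.*

(ii) *Whenever $g_1,\dots,g_r\in\mathbb R[x_1,\dots,x_n]$ define a compact set $K$, every polynomial strictly positive on $K$ equals $\sum_{J\in\mathcal J}\sigma_Jg_J$ for some sums of squares $\sigma_J$.*

(iii) *There is no $I\subset[r]$ such that $\mathcal J$ is $n$-predictable on $2^I$.*

*Moreover, if $\mathcal J$ is $n$-predictable on $2^I$, there are constraints $g_i$, nonzero exactly for $i\in I$, such that $K$ is the unit ball of $\mathbb R^n$ and, for $p=-x_1^2$, one has $\inf\mathbb Q^N_{\mathcal J}=-\infty$ for every $N$.*

*Proof.* (iii) ⇒ (ii). Taking $I=\{i\}$ shows that $\mathcal J$ contains every singleton, so the $g_J$, $J\in\mathcal J$, define $K$. Suppose that (ii) fails, and take $\mathfrak p$, $F$, $v$ from Theorem 2.5. Let $I:=\{i\mid g_i\notin\mathfrak p\}$. Then $a(J):=g_J$ defines a homomorphism $2^I\to F^*/F^{*2}$, and $(a(J))_{J\in\mathcal J\cap2^I}$ is $v$-anisotropic.

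Suppose that an ordering compatible with $v$ made all of $a(2^I)$ positive. The image of $x$ in $F^n$ would then satisfy all the inequalities $g_i\ge0$. By Tarski's transfer principle its coordinates would be bounded by a real number, so $v(x_j)\ge0$ for all $j$, which is false. Hence Proposition 3.1 applies, and $\mathcal J$ is $n$-predictable on $2^I$, contrary to (iii).

(ii) ⇒ (i). As in [7], every $\lambda<p_K^*$ satisfies (2.2) for large $N$, and weak duality gives $\lambda\le\inf\mathbb Q^N_{\mathcal J}\le p_K^*$.

(i) ⇒ (iii). It suffices to prove the last statement. Apply Proposition 3.2 with $W=2^I$ and $m=n$, and substitute $t_n=1/x_1$ and $t_j=x_{j+1}$ for $j<n$. The valuation becomes $v=-\deg_{x_1}$. For $i\in I$, let $G_i\in\mathbb R[x]$ represent $a(\{i\})$. With $\theta:=1-\|x\|^2$, put

$$g_i:=\theta+\epsilon\,\theta^2G_i\quad(i\in I),\qquad g_i:=0\quad(i\notin I),\tag{3.3}$$

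where $\epsilon>0$ is so small that $1+\epsilon\theta G_i>0$ on the unit ball. All the $g_i$ are nonnegative on the ball. At a point outside it, $\theta<0$ and some $G_i\le0$, so $g_i<0$. Hence $K$ is the ball.

For $i\in I$, the polynomial $g_i$ has the same leading term in $x_1$ as $\epsilon x_1^4G_i$. Therefore $(g_J)_{J\in\mathcal J\cap2^I}$ is $v$-anisotropic. An identity (2.2) for $p=-x_1^2$ would read

$$-\lambda=(x_1^2+\sigma_\emptyset)+\sum_{J\ne\emptyset}\sigma_Jg_J.\tag{3.4}$$

By (2.3), the right-hand side has degree at least $2$ in $x_1$. So the dual of $\mathbb Q^N_{\mathcal J}$ is infeasible. Once the void constraints are discarded, the moments of the uniform distribution on the ball are strictly feasible for $\mathbb Q^N_{\mathcal J}$. Strong duality gives $\inf\mathbb Q^N_{\mathcal J}=-\infty$. ∎

*Example 1.* Let $\mathcal J$ consist of $\emptyset$ and the singletons. It affinely spans every $2^I$, so it is $1$-sufficient. For $r=3$, ask for the parity of $|J\cap\{1,2\}|$. If it is even, then $1\notin J$, and if it is odd, then $3\notin J$. So $\mathcal J$ is not $2$-sufficient, in agreement with the example of [6]. On the other hand, the family $2^{[r-1]}\cup\{\{r\}\}$ fills more than half of every $2^I$. By Proposition 2.3(a) it is $n$-sufficient for all $n$, and we recover the bound $2^{r-1}+1$ of [6].

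*Example 2.* Let $r=4$, and add $\{1,2\}$ and $\{3,4\}$ to the empty set and the singletons. The parities of $|J\cap\{1,3\}|$ and $|J\cap\{2,4\}|$ leave at most two candidates in a plane, so this family is $3$-predictable. The obstruction can be seen in the inconsistent constraints

$$g_1=x_1-1,\quad g_2=x_2-1,\quad g_3=x_1(x_3-1),\quad g_4=-x_2(x_3+1).$$

For the lexicographic degree in $(x_1,x_2)$, the residue lists are $(1)$, $(1,x_3-1)$, $(1,-x_3-1)$, and $(1,1-x_3^2)$. Each is positive on some interval, hence strongly anisotropic. Thus $-1$ is not of the form $\sum_{J\in\mathcal J}\sigma_Jg_J$. Different lists use different intervals, which is why the prediction is allowed to depend on the answers.

## 4. Arbitrary dimension.

Let $\nu(r)$ be the least size of a family that is $n$-sufficient for every $n$. It counts the LMI constraints in (2.1), the moment matrix included. By Theorem 3.3, it is enough to require $r$-sufficiency.

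**THEOREM 4.1.** (a) *$\nu(r)=2^{r-1}+1$ for $1\le r\le5$.*

(b) *There is a constant $\gamma$, with $0.338<\gamma\le507/1024$, such that*

$$\nu(r)\ge\gamma\,2^r\ \text{ for all } r,\qquad \lim_{r\to\infty}2^{-r}\nu(r)=\gamma .$$

*Proof.* Let $u_r$ be the least size of an unpredictable subset of $\mathbb F_2^r$, so that $u_1=2$. By Proposition 2.3(b), $2^{-r}u_r$ is nonincreasing. Let $\gamma$ be its limit. Theorem 3.3 with $I=[r]$ gives $\nu(r)\ge u_r\ge\gamma2^r$.

*The limit.* Fix $d$ and an unpredictable set $S\subset\mathbb F_2^d$ of size $u_d$. Define a linear map $\pi:\mathbb F_2^r\to\mathbb F_2^d$ by letting the images of the unit vectors run cyclically through $\mathbb F_2^d$. A proper subspace contains at most $r/2+2^{d-1}$ of these images. So, for large $r$, $\pi$ maps $2^I$ onto $\mathbb F_2^d$ whenever $|I|\ge2r/3$. Let

$$\mathcal J:=\pi^{-1}(S)\cup\{J\mid |J|\le r/3+1\}.$$

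This family is unpredictable on every $2^I$, by Proposition 2.3(b) if $|I|\ge2r/3$, and by Proposition 2.3(a) otherwise. As $2^{-r}|\mathcal J|\to2^{-d}u_d$ and $d$ is arbitrary, $2^{-r}\nu(r)\to\gamma$.

*The lower bound.* Let $S\subset\mathbb F_2^r$ be unpredictable, with $r\ge2$ and $|S|=s$. For a nonzero linear form $\chi$, put $\hat S(\chi):=\sum_{w\in S}(-1)^{\chi(w)}$. The halves of the corresponding cut contain $(s\pm\hat S(\chi))/2$ points of $S$. By (P2) and Parseval's identity,

$$|\hat S(\chi)|\ge2u_{r-1}-s,\qquad\sum_{\chi\ne0}\hat S(\chi)^2=s(2^r-s).\tag{4.1}$$

In addition, at least $2^{r-1}-1$ nonzero forms vanish at $\sum_{w\in S}w$, and these satisfy $\hat S(\chi)\equiv s\pmod4$. We use this congruence for $r=4,5,6$ in the following table.

| $r$ | $s$ | $2u_{r-1}-s\ge$ | $\sum_{\chi\neq0}\hat S(\chi)^2\ge$ | $s(2^r-s)$ |
|---|---|---|---|---|
| 2 | 2 | 2 | $3\cdot4$ | 4 |
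| 3 | 4 | 2 | $7\cdot4$ | 16 |
| 4 | 8 | 2 | $7\cdot16$ | 64 |
| 5 | 16 | 2 | $15\cdot16+16\cdot4$ | 256 |
| 6 | 30 | 4 | $31\cdot36$ | 1020 |
| 7 | 56 | 6 | $127\cdot36$ | 4032 |
| 8 | 106 | 8 | $255\cdot64$ | 15900 |

Each row contradicts (4.1). Since supersets of unpredictable sets are unpredictable, it proves $u_r>s$, which is then used in the next row. Together with Example 1, this gives (a).

Next, (4.1) with $s=u_r$ yields

$$2u_{r-1}-u_r\le\frac{2^{r-1}}{\sqrt{2^r-1}}\le2^{r/2-1}+1,$$

that is, $u_r-1\ge2(u_{r-1}-1)-2^{r/2-1}$. Therefore

$$\gamma\ge\frac{106}{256}-\sum_{r\ge9}2^{-r/2-1}>0.338 .$$

*The upper bound.* On $\mathbb F_2^{10}$, consider the bent function $q(w)=\sum_{i=1}^5w_iw_{i+5}$ (see Rothaus [13]). The sum $\sum_w(-1)^{q(w)+\chi(w)}$ is a product of five factors $\pm2$, all positive when $\chi=0$. Hence $S_0:=\{q=1\}$ has $496$ points, and every cut divides them as $256+240$. The half with $256$ points of $S_0$ also contains $256$ of the $528$ points outside $S_0$.

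Add to $S_0$ eleven points drawn independently and uniformly from those $528$. The expected number of cuts whose richer half receives no new point is $1023\,(17/33)^{11}<1$. So there is a set of at most $507$ points that meets every half and has density above $1/2$ in one half of every cut. It is unpredictable by (P2) and Proposition 2.3(a). Thus $\gamma\le507/1024$. ∎

One might hope to do better with expressions in the $g_i$ other than products. The next result excludes this, as long as the expressions are fixed in advance. Several scalar or matrix inequalities are covered by taking $H$ block diagonal.

**THEOREM 4.2.** *Let $H(z)$ be a symmetric $s\times s$ matrix of polynomials in $z_1,\dots,z_r$, positive semidefinite for $z\ge0$. If $s+1<\gamma2^r$, there are $g_1,\dots,g_r$ defining the unit ball of $\mathbb R^r$ such that no identity*

$$-x_1^2-\lambda=\sigma_0+\sum_l q_l^T\,H(g_1,\dots,g_r)\,q_l\tag{4.2}$$

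*holds with $\lambda\in\mathbb R$, $\sigma_0$ a sum of squares, and $q_l\in\mathbb R[x]^s$.*

*Proof.* Write $H=C^TDC$, with $C$ invertible over $\mathbb R(z)$ and $D$ diagonal with polynomial entries. The nonzero entries $d_j$ of $D$ are nonnegative for $z\ge0$. So their lexicographically leading terms $c_jz^{\alpha_j}$ have $c_j>0$. The family consisting of $\emptyset$ and the vectors $\alpha_j\bmod 2$ has fewer than $u_r$ members, and is therefore $r$-predictable on $2^{[r]}$.

Construct the $g_i$ for this family as in (3.3), after multiplying the $G_i$ by even powers of $x_1$ so that $\deg_{x_1}g_1\gg\dots\gg\deg_{x_1}g_r>0$. When we substitute $z=g$ in the $d_j$ and in the denominators of $C$, the lexicographically leading term then has strictly largest degree in $x_1$. Hence $C(g)$ is defined, and $d_j(g)$ has the same leading term in $x_1$ as $c_jg^{\alpha_j}$.

It follows that the list formed by $1$ and the $d_j(g)$ is $v$-anisotropic for $v=-\deg_{x_1}$. The right-hand side of (4.2) is a combination of this list whose coefficients are sums of squares in $\mathbb R(x)$. We reach a contradiction as in (3.4). ∎

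## 5. Fixed dimension.

Let $\nu(n,r)$ be the least size of an $n$-sufficient family. Let $B_k:=\{J\mid|J|\le k\}$, and let $k(n)$ be the least $k$ such that $B_k$ is $n$-sufficient for every $r$.

**THEOREM 5.1.** *Let $n\ge1$. Then*

(a) $\lfloor n/2\rfloor+1\le k(n)\le\lfloor4(n+1)/5\rfloor$.

(b) *$\nu(n,r)=\Theta(r^{k(n)})$ as $r\to\infty$, with constants depending on $n$.*

*Proof.* (a) *Lower bound.* Let $k=\lfloor n/2\rfloor$. The case $k=0$ is clear. For $k\ge1$, take a two-dimensional subspace of $\mathbb F_2^{2k+1}$ containing $(1,\dots,1)$. Each of its cosets consists of two pairs of complementary sets. It thus has exactly two points outside $B_k$, and they form a half. By (P1), $B_k$ is $2k$-predictable, and $2k\le n$.

*Upper bound.* Let $k=\lfloor4(n+1)/5\rfloor$ and $B=B_k$, and suppose that $B$ is $n$-predictable on $V=2^I$. We descend from $V$ along the cuts of Definition 2.2, choosing a half at each step. Whatever our choices, after at most $n-1$ steps we reach a space with a half that misses $B$.

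Every half of $V$ meets $B$, as $k\ge1$. We choose the half through $0$ for as long as it retains this property. We thus arrive at a subspace $L$, all of whose halves meet $B$, and a cut $L=L_0\cup L_1$ with $0\in L_0$, such that a half $w+U$ of $L_0$ misses $B$. Here $U$ is a subspace of codimension $2$ in $L$, and

$$L_1=(a+U)\cup(b+U).$$

Both these cosets meet $B$, because the union of either one with $w+U$ is a half of $L$.

Choose $w$ of least cardinality in its coset. Then $|w|\ge k+1$ and

$$|c\cap w|\le|c\setminus w|\qquad\text{for all }c\in U.\tag{5.1}$$

In particular $U\cap2^w=0$, so there is a set $P\supset w$ with $V=U\oplus2^P$. Take the representatives $a,b$ in $2^P$. Then $a+b=w$, and by symmetry we may assume that $|a\cap w|\le|w|/2$. Put $A:=a+U$ and fix $b^*\in B\cap(b+U)$.

We now choose $L_1$, and from then on maintain the following property: the current space meets $A$, and either lies in $A$ or contains $b^*$. If it lies in $A$, any choice will do. Otherwise we choose the half containing $b^*$, unless that half misses $A$; in that case the other half lies in $A$, and we choose it.

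The descent ends at a space $L'$ with a half $E$ that misses $B$. This half meets $A$, since otherwise $E=L'\setminus A$ would contain $b^*$. As $E$ has codimension at most $n$ in $V$, and $A$ is a half of $L_1$, the space $E\cap A$ has codimension at most $n+1$. Its direction $U'$ lies in $U$. Hence $V=U'\oplus2^{P'}$ for some $P'\supset P$ with $|P'|\le n+1$, and $E\cap A$ contains a set $J\subset P'$.

Apply (5.1) to $c=J+a$, which lies in $U\cap2^{P'}$. Since $J\notin B$,

$$k+1\le|J|\le|a\cap w|+|c\cap w|+|P'\setminus w|\le\frac{|w|}2+2\,(n+1-|w|).$$

With $|w|\ge k+1$, this gives $5(k+1)\le4(n+1)$, contrary to the choice of $k$.

(b) Let $k=k(n)$. The upper bound is $|B_k|=O(r^k)$. By minimality of $k$, the set $B_{k-1}$ is $n$-predictable on $\mathbb F_2^m$ for some $m\ge k$. So if $\mathcal J$ is $n$-sufficient, every $m$-subset of $[r]$ contains a member of $\mathcal J$ with at least $k$ elements. Such a member lies in at most $\binom{r-k}{m-k}$ of the $m$-subsets. Hence $|\mathcal J|\ge\binom rk/\binom mk$ for $r\ge m$. ∎

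**The plane.** For $n=2$ the criterion reduces to a property of graphs.

**THEOREM 5.2.** *Let $\mathcal J$ consist of $\emptyset$, the singletons, and the edges of a graph on $[r]$. Then $\mathcal J$ is $2$-sufficient if and only if every three vertices span an edge. Moreover,*

$$\nu(2,r)=1+r+\lfloor(r-1)^2/4\rfloor .$$

*Proof.* Necessity follows from Example 1. Conversely, fix $I$. Every half of $2^I$ meets $\mathcal J$, so it remains to show that every cut has a half that is affinely spanned by members of $\mathcal J$. The cut is given by the parity of $|J\cap T|$ for some nonempty $T\subset I$.

If $T$ is a clique, the even half is spanned by $\emptyset$, the edges in $T$, and the singletons of $I\setminus T$. Otherwise $T$ contains two nonadjacent vertices, and every $j\in I\setminus T$ is joined to one of them. These edges and the singletons of $T$ span the odd half.

Now let $\mathcal J$ be any $2$-sufficient family. It contains $\emptyset$ and the singletons, and by Example 1 every triple contains a member of size $2$ or $3$. Replace each member of size $3$ by one of its pairs. We obtain a graph with at most $|\mathcal J|-1-r$ edges whose complement has no triangle. By Mantel's theorem, it has at least $\binom r2-\lfloor r^2/4\rfloor=\lfloor(r-1)^2/4\rfloor$ edges. Two disjoint cliques of sizes $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ attain this bound. ∎

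Thus, in the plane, an optimal rule is to divide the constraints into two groups of nearly equal size, in any way, and to multiply them in pairs within each group.

**Constraints in general position.** The lower bounds on $\nu(n,r)$ use small sets $I$, that is, many constraints that vanish together. If this is excluded, a linear number of products is enough.

**PROPOSITION 5.3.** *For all $n$ and $r$ there is a family $\mathcal J$, with $|\mathcal J|\le(n2^n+1)(r+1)$, such that $\inf\mathbb Q^N_{\mathcal J}\uparrow p_K^*$ whenever $K$ is compact and nonempty and, for $1\le j\le n$, any $j$ of the $g_i$ have a common real zero set of dimension at most $n-j$.*

*Proof.* There are at most $2^{n(r+1)}$ affine subspaces of codimension at most $n$ in $\mathbb F_2^r$. Each is missed by $n2^n(r+1)$ independent uniform points with probability at most $e^{-n(r+1)}$. So some choice of points meets them all. Let $\mathcal J$ consist of these points, $\emptyset$, and the singletons.

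Suppose that convergence fails, and take $\mathfrak p$, $F$, $I$ as in the proof of (iii) ⇒ (ii) in Theorem 3.3. Let $m\ge1$ be the transcendence degree of $F$. Since $F$ is real, the real zero set of $\mathfrak p$ has dimension $m$, so $r-|I|\le n-m$. By Proposition 3.1, $\mathcal J$ is $m$-predictable on $2^I$. It therefore misses an affine subspace of codimension at most $m$ in $2^I$, hence at most $n$ in $\mathbb F_2^r$, a contradiction. ∎

## 6. Conclusion.

A family of products makes the moment relaxations converge on all compact sets in $n$ variables exactly when it is not $n$-predictable on any coordinate subspace. For rules fixed in advance and valid in every dimension, the exponential growth noted in [7] cannot be avoided, and the proportion of products needed tends to a constant $\gamma$ strictly between $1/3$ and $1/2$. We have not determined $\gamma$, nor the exact growth of $k(n)$. By Theorem 3.3, both are now questions about parity decision trees alone.
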